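# When Does Goodwill Replace Experimentation? Phase Transitions of Passive Learning in Joint Pricing, Advertising, and Inventory Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A seller sets prices, advertising, and stock according to her current belief and never experiments. Without carryover, she can be trapped at a belief whose decisions reveal nothing. We ask when advertising goodwill frees her. ***Methodology/results:*** We study the model of Gurkan, Keskin, and Parker with two hypotheses on either the advertising response or the demand curve. The Lyapunov exponent $\gamma$ of an explicit random $2\times2$ matrix determines the outcome. Learning is complete if and only if $\gamma\ge0$. The $T$-period regret is linear, of order $\sqrt T$, or bounded according as $\gamma$ is negative, zero, or positive. Let $s$ be the signal variance accumulated over one lifetime of goodwill. With weak signals, the advertising response is learned above a sharp threshold $s\approx3.54$. The demand curve is learned only in a window of intermediate carryover, which can be empty. ***Managerial implications:*** Coordinating prices with advertising and scarce stock can make price experiments unnecessary. Longer-lasting advertising can make them necessary again.

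## 1. Introduction

### 1.1. Background and Overview

Gurkan et al. (2026) study a seller who learns a demand curve and an advertising response while managing inventory. She obtains exponentially fast learning and $O(\log T)$ regret by beginning with *discriminative* decisions, which keep the predictions of competing hypotheses apart. The precaution is well founded. Harrison et al. (2012) show that a myopic Bayesian seller can converge to a *confounding belief*, at which she charges the price where the candidate demand curves cross. Her belief moves in steps proportional to its distance from that point, so it may never get past it.

Goodwill interferes with this argument. It records past budgets, and therefore past beliefs, so it can keep the data informative at the moment the belief reaches the confounding point. On the other hand, goodwill decays, and the confounded steady state is still there. We determine which effect prevails.

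### 1.2. Main Contributions

*An exact law.* Theorem 1 gives a necessary and sufficient condition for complete learning, together with the learning rate. Theorem 2 gives matching upper and lower regret bounds that hold uniformly across the transition. At the transition, regret is of order $\sqrt T$ on one fixed instance with two hypotheses.

*A phase diagram.* Theorem 3 locates the transitions. The two unknown functions behave differently. Long carryover always permits passive learning of the advertising response, but it always restores the trap for the demand curve when the price responds directly to the belief. At intermediate carryover, the demand curve can be learned with bounded regret. This escape uses all three decisions: beliefs move budgets, budgets move goodwill, and stockout risk makes the price depend on goodwill.

### 1.3. Related Literature

Incomplete learning goes back to Rothschild (1974) and McLennan (1984). The closest work is Harrison et al. (2012), whose remedy is to keep prices away from the crossing. Keskin and Zeevi (2018) study certainty-equivalence control, and Kaji et al. (2026) establish persistent misperception in correctly specified linear Gaussian models. Bastani et al. (2021) obtain free exploration from exogenous covariates, which our model lacks. For models with carryover, the evidence we know is numerical and negative: see the passive benchmark of Gurkan et al. (2026, Table 3) and the simulations of Orduz and De Rosa (2026).

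Our tools come from random dynamics. Baxendale (1991) classifies diffusions near a fixed point by the sign of a Lyapunov exponent. Random-walk escape times at criticality are familiar from on-off intermittency (Heagy et al. 1994). Lemma 2 follows Furstenberg (1963) and Le Page (1982). The scaling limit in Appendix C is the band-edge limit of Derrida and Gardner (1984) and Sadel and Schulz-Baldes (2007). Its exponent and the constant $3.54$ are known for noisy oscillators (Imkeller and Lederer 1999, Mallick and Marcq 2003, Engel et al. 2019). The new results are the learning and regret laws and their dependence on carryover.

## 2. Problem Formulation

### 2.1. Basic Model Elements

In period $t$ the seller chooses a budget $a_t\in[a_{\min},a_{\max}]$, a price $p_t\in[p_{\min},p_{\max}]$, and an order-up-to level $Q_t\in\{0,\dots,\bar N\}$. The last cannot be below her leftover stock, which is initially zero. Under hypothesis $k\in\{0,1\}$, goodwill starts at a known level $g^\circ$ and follows
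$$g_{k,t}=\beta g_{k,t-1}+(1-\beta)\mu_k(a_t),\qquad 0<\beta<1.$$
The response function of Gurkan et al. is $\lambda_k=(1-\beta)\mu_k$. We vary $\beta$ with $\mu_k$ fixed. This changes the lifetime $1/(1-\beta)$ of goodwill without changing any steady state.

A $\mathrm{Bin}(\bar N,g_{k,t})$ number $N_t$ of customers arrive. Each buys with probability $\rho_k(p_t)$ while stock lasts. The expected profit of the period is $f_k(p_t,Q_t,g_{k,t})-a_t$, where
$$f_k(p,Q,g)=p\,\mathbb E\min\{\mathrm{Bin}(\bar N,\rho_k(p)g),Q\}-hQ.$$

The functions $\mu_k$ and $\rho_k$ are $C^2$, and $\mu_k$ is strictly increasing and concave. Their values and $g^\circ$ lie in $[\underline q,1-\underline q]$ for some $\underline q>0$. We assume $g^\circ\le\mu_k(a_{\max})\le g_{\max}$, so the goodwill cap of the original model never binds.

The regret $\mathsf R_k(T)$ is the optimal expected $T$-period profit of a seller who knows $k$, minus the expected profit of the policy under hypothesis $k$. A plan $(a,p,Q)$ is *$k$-optimal* if it attains
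$$\pi_k^*=\max_{a,p,Q}\{f_k(p,Q,\mu_k(a))-a\}.$$

### 2.2. Beliefs and Passive Policies

The seller observes arrivals and the decisions of customers who find stock. Let $b_t$ be her posterior probability of hypothesis 1, with $b_0\in(0,1)$. A *passive policy* consists of a stock level $Q\ge1$ and $C^2$ functions $a(\cdot)$ and $P(\cdot,\cdot)$. It sets
$$a_t=a(b_{t-1}),\qquad p_t=P\big(b_{t-1},(1-b_{t-1})g_{0,t}+b_{t-1}g_{1,t}\big),\qquad Q_t=Q.$$
We require the plan $(a(k),P(k,\mu_k(a(k))),Q)$ to be $k$-optimal for $k=0,1$. The leading example is the *myopic policy*. It takes its budget and stock from the best steady-state plan under the current belief, and prices for the current period.

We consider one unknown function at a time. In either setting, a period supplies $j_t$ successes in $n_t$ trials with success probability $q_{k,t}$.

| | Setting A: advertising unknown | Setting D: demand unknown |
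|---|---|---|
| Known function | $\rho_0=\rho_1$ | $\mu_0=\mu_1$ |
| Outcome $(n_t,j_t)$ | $(\bar N,N_t)$ | (customers who find stock, sales) |
| $q_{k,t}$ | $g_{k,t}$ | $\rho_k(p_t)$ |
| Memory $w_t$ | $g_{1,t}-g_{0,t}$ | $g_{0,t}$ |
| $G(b)$ | $(\mu_1-\mu_0)(a(b))$ | $\mu_0(a(b))$ |
| $X(b,w)$ | $w$ | $(\rho_1-\rho_0)(P(b,w))$ |

With $l_t(q)=q^{j_t}(1-q)^{n_t-j_t}$ and $x_t=q_{1,t}-q_{0,t}$, both settings obey
$$w_t=\beta w_{t-1}+(1-\beta)G(b_{t-1}),\qquad x_t=X(b_{t-1},w_t),\qquad \frac{b_t}{1-b_t}=\frac{b_{t-1}}{1-b_{t-1}}\,\frac{l_t(q_{1,t})}{l_t(q_{0,t})}.\tag{1}$$
Here $w$ ranges over the smallest interval containing $w_0$ and the values of $G$. The steady-state gap between the two predictions is $d(b)=X(b,G(b))$.

**Assumption 1 (One confounding belief).** The function $d$ has exactly one zero $\hat b$ in $[0,1]$, with $0<\hat b<1$ and $d'(\hat b)\ne0$. Let $\hat w,\hat a,\hat g,\hat p,\hat q$ be the steady-state values at $\hat b$. The plan $(\hat a,\hat p,Q)$ is neither 0-optimal nor 1-optimal, and $(b_0,w_0)\ne(\hat b,\hat w)$. The partial derivative $X_w$ never vanishes, and
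$$\theta\triangleq X_b(\hat b,\hat w)/d'(\hat b)\in[0,1).$$

**Assumption 2 (Small steps).** $\displaystyle\kappa\triangleq\frac{\bar N}{4\underline q}\big(\|X_b\|_\infty+\|X_w\|_\infty\|G'\|_\infty\big)<1$.

When $\beta=0$, Assumption 2 gives $|b_t-b_{t-1}|\le\kappa|b_{t-1}-\hat b|$, so the belief never crosses $\hat b$. Any crossing is therefore due to carryover.

The number $\theta$ is the immediate share of the gap's long-run response to a change in belief. In Setting A, $\theta=0$. For the myopic policy in Setting D, it is the ratio of the short-run to the long-run price response, as in the Le Chatelier principle. Appendix A.2 gives myopic examples satisfying both assumptions, with $\theta$ near any prescribed value in $(0,1)$.

**Notation.** Positive constants $c,C$ may depend on the primitives, the policy, the initial state, and a compact subinterval of $(0,1)$ containing $\beta$. Unless stated otherwise, they do not depend on $T$ or on $\beta$ within that interval. The symbol $\asymp$ denotes two-sided bounds with such constants. We write $\gamma^\pm=\max\{\pm\gamma,0\}$ and $1/0=\infty$.

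## 3. Perfect Information Setting

Stationary plans are optimal up to a constant. Let $\mathsf a_k(g)=\min\{a:\mu_k(a)\ge g\}$, and define the loss
$$\mathsf L_k(p,Q,g)=\pi_k^*-f_k(p,Q,g)+\mathsf a_k(g).$$

**Proposition 1.** *The optimal perfect information profit is $T\pi_k^*+O(1)$. Moreover, $\mathsf L_k\ge0$, and every policy satisfies*
$$\mathsf R_k(T)\ge\mathbb E_k\sum_{t=1}^T\mathsf L_k(p_t,Q_t,g_{k,t})-C.$$

## 4. Learning and Regret under Passive Policies

Let $(n,j)$ be the outcome of one period in the confounded steady state. Define
$$\xi=\operatorname{sgn}(d'(\hat b))\,\frac{j-n\hat q}{\sqrt{\hat q(1-\hat q)\,\mathbb En}},\qquad \sigma=\hat b(1-\hat b)\,|d'(\hat b)|\sqrt{\frac{\mathbb En}{\hat q(1-\hat q)}}.$$
Wald's identities give $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. The variable $\xi$ is bounded in terms of $\bar N$ and $\underline q$. Assumption 2 gives $|\sigma\xi|\le\kappa$, and hence $\sigma<1$.

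The linearization of (1) at the confounded steady state is the random matrix
$$M=S(\xi)A,\qquad S(\xi)=\begin{pmatrix}1+\theta\sigma\xi&(1-\theta)\sigma\xi\\0&1\end{pmatrix},\qquad A=\begin{pmatrix}1&0\\1-\beta&\beta\end{pmatrix}.$$
The factor $A$ adjusts the memory, and $S(\xi)$ updates the belief. For independent copies $M_1,M_2,\dots$, let
$$\gamma=\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|M_t\cdots M_1\|.$$

**Theorem 1 (Learning).** *Let Assumptions 1 and 2 hold. Under hypothesis $k$, the belief converges almost surely to $k$ or to $\hat b$, and the following hold.*

1. *$\mathbb P_k\{b_t\to\hat b\}\asymp\gamma^-$. In particular, learning is complete if and only if $\gamma\ge0$.*
2. *If $\gamma=0$, then $\mathbb E_k|b_t-k|\asymp t^{-1/2}$ for $t\ge1$.*
3. *If $\gamma>0$, then $\mathbb E_k|b_t-k|\le Ce^{-ct}$, with constants depending on $\beta$.*

Thus exponentially fast learning is possible even when the gap $x_t$ has no positive lower bound.

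**Theorem 2 (Regret).** *Under Assumptions 1 and 2, for $k=0,1$ and all $T\ge1$,*
$$1+\mathsf R_k(T)\asymp\Psi(T)\triangleq\gamma^-T+\min\{\sqrt T,\,1/\gamma^+\}.$$

## 5. The Effect of Carryover

It remains to determine the sign of $\gamma$. Define
$$s=\frac{\sigma^2}{1-\beta},\qquad I(s)=\int_0^\infty\frac{v-1}{\sqrt v}\,\exp\Big(\frac{3v-v^3}{6s}\Big)\,dv.$$
Engel et al. (2019, proof of Theorem 1.1) show that $I$ is strictly increasing and has a unique zero $s^*$. Numerically, $1/s^*\approx0.2823$, so $s^*\approx3.54$.

**Theorem 3 (Phase diagram).** *Under Assumptions 1 and 2, $\gamma$ is continuous in $\beta\in(0,1)$ and negative for $\beta$ near $0$. There exist $s_0>0$ and, for each $\eta>0$, a constant $c_\eta>0$, otherwise depending only on $\bar N$ and $\underline q$, such that:*

1. *$\gamma<0$ if $s\le s_0$.*
2. *$\gamma<0$ if $\theta^3s\ge43(1-\theta)$.*
3. *Suppose $(1-\beta)\sigma\le c_\eta$ and $\theta^3s\le c_\eta$. Then $\gamma<0$ if $s\le s^*-\eta$, and $\gamma>0$ if $s\ge s^*+\eta$.*

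Theorems 2 and 3 and the intermediate value theorem give two corollaries.

**Corollary 1 (Unknown advertising response).** *In Setting A, regret is linear for $\beta$ near $0$, bounded for $\beta$ near $1$, and of order $\sqrt T$ at some critical $\beta$. As $\sigma\to0$ with $\bar N$ and $\underline q$ fixed, every critical $\beta$ satisfies*
$$1-\beta=(1/s^*+o(1))\,\sigma^2.$$

**Corollary 2 (Unknown demand curve).** *In Setting D with $\theta>0$, regret is linear both for $\beta$ near $0$ and for $\beta$ near $1$. If $43(1-\theta)\le s_0\theta^3$, it is linear for every $\beta$. If $\theta$ and $\sigma$ are sufficiently small given $\eta$, it is bounded throughout the nonempty window*
$$\frac{s^*+\eta}{\sigma^2}\ \le\ \frac1{1-\beta}\ \le\ \frac{c_\eta}{\theta^3\sigma^2},$$
*and it is of order $\sqrt T$ at some $\beta$ on each side of the window.*

The lower edge of this window has the sharp constant. By Theorem 3(2), the upper edge has the correct order.

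To see why the trap returns, suppose goodwill barely moves. The belief then settles where the price is uninformative *at the current goodwill*. As goodwill slowly adjusts, the belief tracks it, and both approach the confounded steady state. In Setting A, the belief has no immediate effect on the gap, so this tracking cannot occur.

**Remark 1.** If $Q=\bar N$ in Setting D, there are no lost sales and the myopic price ignores goodwill. Then $X_w=0$, and Assumption 2 prevents the belief from crossing $\hat b$ for every $\beta$. The window in Corollary 2 therefore requires scarce stock.

## 6. Concluding Remarks

Goodwill can substitute for experimentation, and one exponent determines when it does. Our analysis assumes one unknown function, a slack goodwill cap, and a constant stock level. The guarantee of Gurkan et al. (2026) needs none of these restrictions. We have not counted the zeros of $\gamma$ as a function of $\beta$, and we have located the upper edge of the window only up to a constant factor.

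## Appendix A: Perfect Information and Examples

### A.1. Proof of Proposition 1

Drop the index $k$. Because $f$ is nondecreasing in $g$,
$$f(p,Q,g)-\mathsf a(g)\le f(p,Q,\mu(\mathsf a(g)))-\mathsf a(g)\le\pi^*.$$
Hence $\mathsf L\ge0$. Concavity of $\mu$ makes $\mathsf a$ convex, so $\mathsf a(g_t)\le\beta\mathsf a(g_{t-1})+(1-\beta)a_t$. Summing gives $\sum_ta_t\ge\sum_t\mathsf a(g_t)-C$. Every policy therefore earns at most
$$T\pi^*-\mathbb E\sum_t\mathsf L(p_t,Q_t,g_t)+C.$$
Repeating an optimal plan is feasible and earns $T\pi^*+O(1)$, because goodwill converges geometrically. The claims follow. Q.E.D.

### A.2. Myopic Policies Satisfying the Assumptions

*Setting A.* Take $h$ small enough that $Q=\bar N$ is always optimal. The myopic price is then constant. Take a smooth $\mu$ with $\mu'>0>\mu''$ and an interior optimal budget $\hat a$, and let
$$\mu_k(a)=\mu(a)+(k-\tfrac12)\iota(a-\hat a).$$
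For small $\iota>0$, the implicit function theorem gives $\hat b=1/2$ and $a'(b)\asymp\iota$. Hence $d'\asymp\iota^2$, and both assumptions hold.

*Setting D.* Let $\bar N=2$, $h=1/4$, $\mu(a)=(1+4a)/3$, and
$$\rho_k(p)=\tfrac12-\tfrac7{12}(p-1)+\tfrac\varrho2(p-1)^2+(k-\tfrac12)\iota(p-1).$$
Near $(p,g)=(1,\tfrac12)$, the first and second units of stock add about $7/16$ and $1/16$ in revenue, so $Q=1$ is optimal. Let $\Pi(p,g,b)$ be the posterior mean of steady-state profit. For $\iota=0$, the point $(1,\tfrac12)$ is stationary, with
$$\Pi_{gg}=-\tfrac12,\qquad\Pi_{pg}=\tfrac16,\qquad\Pi_{pp}=\tfrac34\varrho-\tfrac{301}{288}.$$

Given $\theta_0\in(0,1)$, choose $\varrho$ so that $\Pi_{pp}=-1/(18(1-\theta_0))$. The Hessian is then negative definite. Take a small price interval around $1$, then a smaller budget interval around $1/8$ with $g^\circ=\mu(a_{\min})$, and then a small $\iota>0$.

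All optimizers are interior and smooth, and $X_w=\iota P_g\ne0$. The first-order conditions give $p=1$ only at $b=1/2$. There $\Pi_{pb}\ne0$, while $\Pi_{gb}=0$ because the demand curves agree at $p=1$. Differentiating the first-order conditions gives $d'(\hat b)\ne0$ and
$$\theta=1-\frac{\Pi_{pg}^2}{\Pi_{pp}\Pi_{gg}}\to\theta_0\qquad(\iota\to0).$$
Finally, $P_b$ and $G'$ are $O(\iota)$, so $\kappa$ and $\sigma$ are $O(\iota^2)$. Thus both cases of Corollary 2 occur for myopic policies.

## Appendix B: Proofs of the Results in Section 4

By symmetry, assume that hypothesis 0 is true. Let $\mathbb E_t$ denote expectation given the first $t$ periods, and put $\varepsilon=1-\beta$. Because $\theta<1$, we have $G'(\hat b)\ne0$. Define
$$y_t=b_t-\hat b,\qquad u_t=\frac{w_t-\hat w}{G'(\hat b)},\qquad z_t=(y_t,u_t),\qquad\bar u_t=\frac{|w_t-\hat w|}{\|G'\|_\infty},$$
and let $r_t=\max\{|y_t|,\bar u_t\}\asymp|z_t|$.

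The feasible outcomes form a fixed finite set, and each has conditional probability at least $c$. They include an all-success outcome and an all-failure outcome with $n\ge1$. These two move the log-odds in opposite directions by at least $|x_t|$. No outcome moves the log-odds by more than $\bar N|x_t|/\underline q$. Consequently,
$$\bar u_t\le\beta\bar u_{t-1}+\varepsilon|y_{t-1}|,\qquad|y_t-y_{t-1}|\le\frac{\bar N|x_t|}{4\underline q}\le\kappa\max\{|y_{t-1}|,\bar u_t\}.\tag{B.1}$$

We use three lemmas, which are proved at the end of this appendix.

**Lemma 1.**

1. *$cr_{t-1}\le r_t\le2r_{t-1}$. In particular, $r_t>0$.*
2. *$r_t\le C(|x_{t+1}|+|x_{t+2}|)$.*
3. *For each $\vartheta>0$ and compact $J\subset(0,1)$, there is an $m$ such that, whenever $b_t\in J$, some string of $m$ outcomes gives $r_{t+m}\le\vartheta r_t$.*

**Lemma 2.** *There are $\alpha\in(0,1]$ and an $\alpha$-Hölder function $\chi$ on the projective line such that $F(z)=\log|z|+\chi(z)$ satisfies*
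$$\mathbb EF(Mz)=F(z)+\gamma\qquad(z\ne0).$$
*The exponent $\alpha$ and the Hölder norm of $\chi$ can be chosen uniformly on compact sets of $\beta$.*

**Lemma 3.** *There are an integer $m$ and adapted processes $U_t^\pm=\log r_t+O(1)$ with the following property. For every sufficiently small $\bar r$, if $r_t\le\bar r$, then $\Delta^\pm=U^\pm_{t+m}-U^\pm_t$ satisfy*
$$|\Delta^\pm|\le C,\qquad\mathbb E_t(\Delta^\pm)^2\ge c,\qquad\mathbb E_t\Delta^+\ge m\gamma^+-2m\gamma^-,\qquad\mathbb E_t\Delta^-\le m\gamma^+-\tfrac12m\gamma^-.$$

**Proof of Theorem 1.** The first three steps establish
$$\sum_{t<T}\mathbb Eb_t\asymp\Psi(T).\tag{B.2}$$

**Step 1: Time away from the confounded state.** Let $\Lambda_t=\sqrt{b_t/(1-b_t)}\ge b_t$. The ratio $\mathbb E_t\Lambda_{t+1}/\Lambda_t$ is the Hellinger affinity of the two outcome distributions. Considering the all-success outcome shows that it is at most $1-cx_{t+1}^2$. Summing, and using $\Lambda_{t+1}\asymp\Lambda_t$ and Lemma 1(2), we obtain
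$$\sum_{t\ge0}\mathbb E[\Lambda_tr_t^2]\le C\Lambda_0.\tag{B.3}$$
The supermartingale $\Lambda_t$ converges. By (B.3), either its limit is zero or $r_t\to0$. Thus $b_t$ tends to $0$ or $\hat b$.

Sample the process at multiples of $m$. A *visit* is a maximal run of sampled times with $r_t\le\bar r$. Sampled times outside visits contribute $O(1)$ to (B.2), by (B.3). Each visit starting after time $0$ is preceded by a sampled time with $r_t>\bar r$ and $\Lambda_t\ge c$. The expected number of such visits is therefore at most $C\Lambda_0$.

Between sampled times, $b_t$ changes by a bounded factor. For the upper bound in (B.2), it remains to bound the length of one visit.

**Step 2: Upper bound for a visit.** Let $Y_i=C_1-U^+$, evaluated $i$ blocks after the visit begins, with $C_1$ chosen so that $Y_i\ge0$ always. Lemma 1(1) gives $Y_0\le C$. Let $\tau$ be the length of the visit in blocks. If $\gamma>0$, the drift of $Y$ is at most $-m\gamma$, so $\mathbb E\tau\le C/\gamma$.

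For arbitrary $\gamma$ and $n\ge1$, put $\varsigma=n^{-1/2}+C_2\gamma^-$. Suppose $\varsigma\le1$. For large $C_2$, Lemma 3 shows that the conditional drift of $e^{-\varsigma Y_i}$ before $\tau$ is at least
$$(c\varsigma^2-2m\gamma^-\varsigma)\,e^{-\varsigma Y_i}\ge\tfrac c2\varsigma^2e^{-\varsigma Y_i}.$$
Thus $1-e^{-\varsigma Y_{i\wedge\tau}}$ is a nonnegative supermartingale starting below $C\varsigma$. It follows that
$$\mathbb E\sum_{i<\tau\wedge n}e^{-\varsigma Y_i}\le C/\varsigma,\qquad\mathbb E\sum_{i<\tau\wedge n}(1-e^{-\varsigma Y_i})\le Cn\varsigma.$$
Adding gives $\mathbb E[\tau\wedge n]\le C(\sqrt n+\gamma^-n)$, a bound that is trivial if $\varsigma>1$. Hence $\mathbb E[\tau\wedge n]\le C\Psi(n)$.

**Step 3: Lower bound.** Now let $Y=-C_3-U^-$, with $C_3$ chosen so that $Y>0$ implies $r\le\bar r$. By Lemma 1(3), there is a fixed time at which $Y\ge1$ with probability at least $c$. Condition on this event and count blocks from that time. Let $\tau$ be the first block with $Y\le0$.

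Write $\bar\tau=\mathbb E[\tau\wedge n]$, and let $W$ be the martingale part of $Y_{\tau\wedge n}-Y_0$. The drift of $Y$ is at least $-m\gamma^+$, so $W\le-1+m\gamma^+\tau$ on $\{\tau\le n\}$. Also, $\mathbb EW^2\le C\bar\tau$ and $\mathbb P\{\tau>n\}\le\bar\tau/n$. Applying the Cauchy–Schwarz inequality on $\{\tau>n\}$ gives
$$0=\mathbb EW\le-1+\bar\tau/n+m\gamma^+\bar\tau+C\bar\tau/\sqrt n.$$
Therefore $\bar\tau\ge c\min\{\sqrt n,1/\gamma^+\}$.

If $\gamma<0$, the drift of $Y$ is at least $m\gamma^-/2$. Then $\exp(-c\gamma^-Y_{i\wedge\tau})$ is a supermartingale for small $c$, which gives $\mathbb P\{\tau=\infty\}\ge1-e^{-c\gamma^-}$. Combining the two bounds,
$$\mathbb E[\tau\wedge n]\ge c\Psi(n).\tag{B.4}$$
Since $b_t\ge c$ at sampled times before $\tau$, this proves the lower bound in (B.2) for large $T$. For bounded $T$, it follows from $b_0>0$.

**Step 4: Parts 1 and 2.** The quantity $(1-b_0)\mathbb Eb_t$ equals the expectation of $b_t(1-b_t)$ under the prior mixture. Under that mixture $b_t$ is a martingale, so $\mathbb Eb_t$ is nonincreasing by concavity. Its limit is $\hat b\,\mathbb P\{b_t\to\hat b\}$. Dividing (B.2) by $T$ and letting $T\to\infty$ proves part 1.

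If $\gamma=0$, monotonicity and (B.2) give $t\,\mathbb Eb_t\le C\sqrt t$. For a large fixed integer $K$, they also give
$$Kt\,\mathbb Eb_t\ge\sum_{t\le i<Kt}\mathbb Eb_i\ge c\sqrt{Kt}-C\sqrt t\ge\sqrt t.$$
This proves part 2.

**Step 5: Part 3.** Fix $\beta$ with $\gamma>0$. For small $\varsigma>0$, Lemma 3 gives $\mathbb E_te^{-\varsigma\Delta^+}\le1-c$ during a visit. Put $V_t=\Lambda_tr_t^{-\varsigma}$. Since $\Lambda_t\asymp1$ during visits, a visit starting at distance $r$ contributes at most $Cr^{-\varsigma}$ to the expected sum of $V_t$.

Visits starting after time $0$ have $r\ge c\bar r$. Together with Step 1, this yields $\sum_t\mathbb EV_t\le CV_0$, with $C$ independent of the initial state. Applying the bound from time $t$ gives $\sum_{i\ge t}\mathbb EV_i\le C\,\mathbb EV_t$. These tail sums therefore decrease geometrically. Finally, $b_t\le CV_t$. Q.E.D.

**Proof of Theorem 2.** We have $|a_t-a(0)|\le Cb_{t-1}$. Summing the goodwill recursion gives
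$$\sum_{t\le T}|g_{0,t}-\mu_0(a(0))|\le C+C\sum_{t<T}b_t.$$
The total deviation of prices from $P(0,\mu_0(a(0)))$ obeys the same bound. Since $f_0$ is Lipschitz, Proposition 1 and (B.2) give $1+\mathsf R_0(T)\le C\Psi(T)$.

For the lower bound, consider the stay in Step 3. Throughout it, $r_t\le C\bar r$. After a bounded number of its periods, $(p_t,g_{0,t})$ is therefore within $C\bar r$ of $(\hat p,\hat g)$, with $C$ independent of $\bar r$. Assumption 1 gives $\mathsf L_0(\hat p,Q,\hat g)>0$. For small $\bar r$, Proposition 1 and (B.4) imply $\mathsf R_0(T)\ge c\Psi(T)-C$. Since $\mathsf R_0(T)\ge0$, the result follows. Q.E.D.

**Proof of Lemma 1.** The upper bound in part 1 follows from (B.1). The same display gives $|y_{t-1}|\le2r_t/(1-\kappa)$, and (1) gives $\beta\bar u_{t-1}\le\bar u_t+|y_{t-1}|$. This proves the lower bound.

For part 2, let $v=w_{t+1}-G(b_t)=\beta(w_t-G(b_t))$. Since $|b_{t+1}-b_t|\le C|x_{t+1}|$,
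$$w_{t+2}-w_{t+1}=-\varepsilon v+O(|x_{t+1}|).$$
Because $|X_w|\ge c$,
$$|x_{t+2}-x_{t+1}|\ge c|w_{t+2}-w_{t+1}|-C|x_{t+1}|.$$
Hence $|v|\le C(|x_{t+1}|+|x_{t+2}|)$. The claim follows from
$$c|y_t|\le|d(b_t)|\le|x_{t+1}|+C|v|,\qquad|w_t-\hat w|\le|v|/\beta+C|y_t|.$$

For part 3, always select an all-success or all-failure outcome that moves the belief in the direction of $\hat b$. Overshoots are bounded in log-odds, so beliefs remain in a compact subset of $(0,1)$ determined by $J$. By (B.1),
$$|y_i|\le\max\{|y_{i-1}|-c|x_i|,\ \kappa r_{i-1}\},$$
and $r_i$ is nonincreasing.

By part 2, $|y_i|$ falls by at least $c\kappa r_t$ every two periods until it is at most $\kappa r_t$. It then stays at or below that level. After a bounded number of further periods, (B.1) gives $\bar u_i\le(1+\kappa)r_t/2$. Thus $r$ contracts by a fixed factor in bounded time. Repeating the argument proves the claim. Q.E.D.

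**Proof of Lemma 2.** We use the following theorem (Furstenberg 1963; Bougerol and Lacroix 1985, Part A, Chapters II–III). Suppose an invertible random $2\times2$ matrix has finite support. Suppose the group generated by the support is not relatively compact modulo scalars and preserves no nonempty finite set of lines. Then
$$2\gamma>\mathbb E\log|\det M|,\qquad n^{-1}\mathbb E\log|M_n\cdots M_1v|\to\gamma\ \text{ uniformly in }|v|=1.\tag{B.5}$$

Our group contains $S(\xi)S(\xi')^{-1}$ for distinct support points $\xi,\xi'$. If $\theta=0$, this is a nontrivial shear. If $\theta>0$, it has distinct positive eigenvalues. In both cases its powers are unbounded modulo scalars, and its only periodic lines are $\{u=0\}$ and $\{\theta y+(1-\theta)u=0\}$.

Every $S(\xi)$ fixes these lines. A finite invariant set would therefore consist of them and be preserved by $A$. But the only periodic lines of $A$ are $\{y=u\}$ and $\{y=0\}$, which differ from them because $\theta<1$. Hence (B.5) applies.

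Measure the distance between lines by the absolute sine of their angle. A matrix $B$ multiplies the distance between the lines of unit vectors $v,v'$ by $|\det B|/(|Bv||Bv'|)$. By (B.5), for some $n$ and $B=M_n\cdots M_1$, the logarithm of this factor has mean at most $-1$ for all $v,v'$. For nearby $\beta$, the mean is at most $-1/2$.

This logarithm is bounded, so for small $\alpha$ the factor has $\alpha$-th moment at most $1-\alpha/4$. If $\mathcal P$ is the transition operator on lines, $\mathcal P^n$ therefore contracts the $\alpha$-Hölder seminorm.

Let $\psi(v)=\mathbb E\log(|Mv|/|v|)$. By (B.5), its integral against any stationary measure is $\gamma$. Thus $\chi=\sum_{i\ge0}(\mathcal P^i\psi-\gamma)$ converges in Hölder norm and solves $\chi-\mathcal P\chi=\psi-\gamma$. A finite cover gives uniformity in $\beta$. Q.E.D.

**Proof of Lemma 3.** Let $e_t=|g_{0,t}-\hat g|$, so that $e_{t+1}\le\beta e_t+Cr_t$. Bayes' rule can be written as
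$$b'-b=b(1-b)\,\frac{l(q_1)-l(q_0)}{b\,l(q_1)+(1-b)\,l(q_0)}.$$
Expanding this identity and (1) gives, for each outcome,
$$z_{t+1}=S(\xi)Az_t+O\big(r_t(r_t+e_t)\big),$$
where $\xi$ is computed from that outcome as in Section 4.

The outcome distribution is within $O(r_t+e_t)$ of its confounded steady-state distribution in total variation. Both $z_{t+1}$ and $S(\xi)Az_t$ have norm of order $r_t$. Lemma 2 therefore implies
$$|\mathbb E_tF(z_{t+1})-F(z_t)-\gamma|\le C(r_t^\alpha+e_t^\alpha).$$

We remove the two errors in turn. Put $L^\pm_t=F(z_t)\mp C_4e_t^\alpha=\log r_t+O(1)$. Since $e_{t+1}^\alpha\le\beta^\alpha e_t^\alpha+Cr_t^\alpha$, a large $C_4$ gives
$$\pm\big(\mathbb E_tL^\pm_{t+1}-L^\pm_t-\gamma\big)\ge-Cr_t^\alpha.$$

By Lemma 1(3), we can choose $m$ so that, when $r_t$ is small, some string of $m$ outcomes lowers both $L^+$ and $L^-$ by at least $1$. By Lemma 1(1), the increments $D^\pm=L^\pm_{t+m}-L^\pm_t$ then satisfy
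$$|D^\pm|\le C,\qquad\mathbb E_t(D^\pm)^2\ge c,\qquad\pm(\mathbb E_tD^\pm-m\gamma)\ge-Cr_t^\alpha.$$

Now set $U^\pm_t=L^\pm_t\pm e^{\alpha L^\pm_t/2}$ and $\omega^\pm=\frac\alpha2e^{\alpha L_t^\pm/2}\asymp r_t^{\alpha/2}$. The exponential increases over the block by at least $\omega^\pm(D^\pm+c(D^\pm)^2)$. For small $r_t$, we have $\omega^\pm\le1/2$, and $c\omega^\pm$ dominates $Cr_t^\alpha$. Hence
$$\mathbb E_t\Delta^+\ge(1+\omega^+)m\gamma,\qquad\mathbb E_t\Delta^-\le(1-\omega^-)m\gamma.$$
These imply the drift bounds. The remaining bounds follow from $\Delta^\pm=D^\pm(1+O(\omega^\pm))$. Q.E.D.

## Appendix C: Proof of Theorem 3

By (B.5), $\gamma<0$ whenever some norm satisfies $\sup_{\|z\|=1}\mathbb E\log\|Mz\|<0$. We may replace $M$ by the conjugate matrix $AS(\xi)$. As before, $\varepsilon=1-\beta$.

**Step 1: Continuity and small $\beta$.** Let $F$ be the function of Lemma 2 for $\beta$. Under the matrix for a nearby $\beta'$, its drift is $\gamma(\beta)+O(|\beta-\beta'|^\alpha)$ uniformly in $z$. Iterating gives $|\gamma(\beta')-\gamma(\beta)|\le C|\beta-\beta'|^\alpha$.

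In the norm $\max\{|y|,\sqrt\beta|u|\}$, we have $\|M\|\le1+\sigma\xi+O(\sqrt\beta)$. Since $\mathbb E\log(1+\sigma\xi)<0$, the exponent is negative for small $\beta$.

**Step 2: Part 1.** Put $v=y-u$, and consider $\log(y^2+v^2/2)$. The matrix $A$ multiplies $v$ by $\beta$. Normalize the point *after* this step so that $y^2+v^2/2=1$. The change in the logarithm caused by $A$ is
$$-\log\big(1+(\beta^{-2}-1)v^2/2\big)\le-\varepsilon v^2/2.$$

The matrix $S(\xi)$ then adds $\sigma\xi x$ to both $y$ and $v$, where $x=y-(1-\theta)v$. The expected change it causes is
$$\tfrac12\sigma^2x^2\big[3-(2y+v)^2\big]+O(\sigma^3).$$
The leading term equals $-\sigma^2/2$ at $v=0$. By compactness, it is at most $\sigma^2(-\frac14+Cv^2)$, uniformly in $\theta$. Since $\sigma^2=s\varepsilon\le s$, the total expected change is at most $-\sigma^2/8$ when $s\le s_0$, for a sufficiently small $s_0<s^*$.

**Step 3: Part 2.** Put $\bar\theta=1-\theta$ and $\ell=\varepsilon/\theta$. If $\theta\ge7/8$, then $\ell\le8/7$. Otherwise the hypothesis gives $\ell=\sigma^2/(s\theta)\le1/(43\bar\theta)<1$. Thus $\ell\le8/7$ in both cases.

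Use the coordinates $x=\theta y+\bar\theta u$ and $u$. Then $S(\xi)$ multiplies $x$ by $1+\theta\sigma\xi>0$ and fixes $u$, while
$$A:(x,u)\mapsto\big(x+\bar\theta\ell(x-u),\ u+\ell(x-u)\big).$$
Take the norm $|u|+|x|/(2\bar\theta)$. For a unit vector $z$, let $\phi=|x|/(2\bar\theta)\in[0,1]$. Since $|1-\ell|+\ell/2\le1-\ell/4$,
$$\|AS(\xi)z\|\le(1-\ell/4)(1-\phi)+(1+3\bar\theta\ell)\,\phi\,(1+\theta\sigma\xi).$$

The right side equals $K(1+\phi'\theta\sigma\xi)$, where $K$ is its mean and $\phi\le\phi'\le1$. Moreover,
$$K-1=\ell\big[3\bar\theta\phi-(1-\phi)/4\big]\le\bar\theta\ell(13\phi-1)/4.$$
We have $\log(1+v)\le v-v^2/4$ on $(-1,1]$, and $\theta^2\sigma^2=\theta^3s\ell\ge43\bar\theta\ell$. Therefore
$$\mathbb E\log\|AS(\xi)z\|\le\frac{\bar\theta\ell}4\big(13\phi-1-43\phi^2\big).$$
This is uniformly negative because $13^2<4\cdot43$.

**Step 4: A scaling limit.** Put $\delta=(\varepsilon\sigma)^{2/3}$ and $\nu=s^{-1/3}$, so that $\varepsilon=\delta\nu$ and $\nu\sigma=\sqrt\delta$. Consider any sequence of instances, with $\bar N$ and $\underline q$ fixed, along which $\delta\to0$, $\theta^3s\to0$, and $\nu\to\nu_0\in[0,\infty)$. We claim that
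$$\frac\gamma\delta\to\Omega(\nu_0)\triangleq\frac{\int_0^\infty(t-\nu_0)\,t^{-1/2}e^{\nu_0^2t/2-t^3/6}\,dt}{2\int_0^\infty t^{-1/2}e^{\nu_0^2t/2-t^3/6}\,dt}.\tag{C.1}$$

Use the coordinates $z=(u,v)$ with $v=\nu(y-u/2)$. The matrix $A$ adds $\delta(v-\nu u/2)(1,-\nu/2)$ to $z$. The matrix $S(\xi)$ adds
$$\sqrt\delta\,\xi\,\big[u+(\theta/\nu)(v-\nu u/2)\big]$$
to $v$, and $\theta/\nu=(\theta^3s)^{1/3}\to0$. For $\varphi$ smooth away from the origin, Taylor's formula gives, uniformly on the unit circle,
$$\frac{\mathbb E\varphi(Mz)-\varphi(z)}\delta\to\mathcal L\varphi(z),\qquad\mathcal L=\Big(v-\frac{\nu_0u}2\Big)\Big(\partial_u-\frac{\nu_0}2\partial_v\Big)+\frac{u^2}2\partial_v^2.$$

Choose a stationary measure on the projective line for each instance, and let $\pi$ be a subsequential weak limit. Then $\int\mathcal L\varphi\,d\pi=0$ for every smooth $\varphi$ on the projective line. By (B.5), $\gamma/\delta\to\int\mathcal L\log|z|\,d\pi$ along the subsequence.

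In the chart $\zeta=v/u$, the operator is $\frac12\partial_\zeta^2+(\nu_0^2/4-\zeta^2)\partial_\zeta$. On $\mathbb R$, the measure $\pi$ is thus a distributional solution of a nonsingular linear differential equation. It has a smooth density $\varpi$ satisfying
$$\varpi'+(2\zeta^2-\nu_0^2/2)\,\varpi=J$$
for a constant $J$. The nonzero homogeneous solutions are not integrable at $-\infty$, so
$$\varpi(\zeta)=J\int_0^\infty\exp\big(-2t(\zeta-t/2)^2+\nu_0^2t/2-t^3/6\big)\,dt.$$
This density vanishes at $\pm\infty$. Integration by parts gives
$$\int_{-R}^R(\mathcal L\varphi)\,\varpi\,d\zeta=\tfrac12\big[\varphi'\varpi-J\varphi\big]_{-R}^R.\tag{C.2}$$

Take a smooth $\varphi$ equal to $1/\zeta$ near infinity. The right side of (C.2) tends to zero, whereas $\mathcal L\varphi(\infty)=1$. Hence $\pi$ has no atom at infinity.

Next, $\log|z|=\log|u|+\frac12\log(1+\zeta^2)$, and $\mathcal L\log|u|=\zeta-\nu_0/2$. The second summand is even, so by (C.2) it contributes zero as $R\to\infty$. Thus
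$$\int\mathcal L\log|z|\,d\pi=\lim_{R\to\infty}\int_{-R}^R\zeta\,\varpi(\zeta)\,d\zeta-\frac{\nu_0}2.$$
For each $t>0$, the integral $\int_{-R}^R\zeta e^{-2t(\zeta-t/2)^2}d\zeta$ increases from zero to $(t/2)\sqrt{\pi/(2t)}$ as $R$ grows. Monotone convergence and the normalization of $\varpi$ give (C.1).

**Step 5: Part 3.** We have $\Omega(0)>0$. For $\nu_0>0$, the substitution $t=\nu_0v$ shows that $\Omega(\nu_0)$ has the sign of $I(\nu_0^{-3})$.

If part 3 failed for some $\eta$, there would be a sequence of counterexamples with $\delta\to0$ and $\theta^3s\to0$, all on the same side of $s^*$. By part 1, they satisfy $s>s_0$, so $\nu$ has a convergent subsequence. Along it, (C.1) forces $\gamma$ eventually to have the asserted sign, a contradiction. Q.E.D.
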